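# A Short Proof of Integrability for Quantum Natural Gradient on Cominuscule Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an irreducible compact Hermitian symmetric orbit with a cominuscule embedding, consider the quantum natural-gradient (QNG) flow of the fidelity with a target on the orbit. Chen proved that, from any state of positive fidelity, this flow contracts all principal defects by one common factor. That proof computes the Fisher metric along a maximal flat and uses polarity of the isotropy action. We prove the same theorem, for every rank and embedding index, without either step. In the frame of the current state, the target is an exponential of lowering operators applied to the highest-weight vector, and the gradient is read from the linear term. The same formula gives the Lie-retracted finite-step map. We construct the principal angles directly, so no structure theory of symmetric spaces is quoted. We also reprove the factorization $F=B^*MB$ that transfers orbit dynamics to circuits. That identity is a substitution, and we do not claim to shorten it.

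## I. Introduction

Quantum natural gradient trains a parametrized circuit by steepest descent in the quantum Fisher metric [2]. When the parameters are redundant, the quantum Fisher information matrix (QFIM) is singular and the update uses its pseudoinverse. Two questions follow: which motion of the state does this update produce, and can that motion be solved?

Chen [1] answers the first with the factorization $F=B^*MB$ and the second, for cominuscule orbits, with an integrability theorem [1, Theorem IV.5]. The factorization is the chain rule written in a generator frame. The integrability theorem needs a substantial geometric argument, and it is the theorem whose proof we simplify. It covers Slater determinants, pure fermionic Gaussian states, and spin-coherent states. A state on such an orbit has principal angles $\theta_1,\dots,\theta_r$ relative to the target. The theorem says that the fidelity flow preserves the ratios of the nonzero defects $\sin^2\theta_a$ and reduces to one scalar equation.

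The difficulty is that the angles parametrize only a thin slice of the orbit, while the gradient involves the inverse metric on the whole tangent space. Chen's proof first computes the Fisher block on the slice, using translation invariance and an expansion at the target. It then invokes polarity of the isotropy action to decouple the other directions at regular points. Finally it passes to singular points by continuity and inverts the block.

We move the current state to the highest-weight vector $|\Lambda\rangle$ instead. A $2\times2$ matrix identity shows that the target then becomes

$$
\sqrt p\;e^{-Z}|\Lambda\rangle=\sqrt p\,\Bigl(|\Lambda\rangle-Z|\Lambda\rangle+\tfrac12Z^2|\Lambda\rangle-\cdots\Bigr),
$$

where $p>0$ is the fidelity and $Z$ is a sum of lowering operators with coefficients $\tan\theta_a$. The linear term is tangent to the orbit, and every other term is orthogonal to the tangent space. The linear term therefore gives the gradient.

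### A. Contributions

1. We prove the integrability theorem in full from this expansion (Lemma III.2 and Theorem III.3). No Fisher block is computed or inverted, and repeated or vanishing angles need no separate treatment.
2. We construct the principal angles by a maximization argument (Appendix A). These angles are needed to state the theorem, and Ref. [1] takes their existence from the classical literature. A reader who grants the same facts can omit the appendix.
3. We note that a common contraction law holds on every highest-weight orbit, with expectations of the target's stabilizer generators in place of angles (Proposition III.5).

### B. Related work and scope

The statements of Theorem II.1, Theorem III.3, and Corollary III.4 come from Ref. [1], which contains the only earlier proof of the integrability theorem that we know. Van Oostrum, Müller, and Ay proved the projection property of the pseudoinverse step for general Riemannian models [3, Theorem 1]. The description of natural gradient as projected imaginary-time evolution is also standard [2, 4].

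Our tools are classical. The $2\times2$ identity is the disentangling formula for coherent states [5, 6], and the exponential form of a Slater determinant is Thouless's theorem [7]. The closest use of the grading that we know is by Paul, Zhao, and Dai [8]. They study stationary points of Slater fidelity by splitting a determinant into particle–hole sectors, with the one-particle–hole sector as tangent space. Our contribution is to use these tools in the frame of the moving state to obtain the exact vector field.

The principal-angle normal form goes back to Cartan, Harish-Chandra, and Moore [9, 10]. Our proof of it adapts the variational proof of the singular value decomposition and Hunt's extremal method for conjugacy theorems [11]. The product formula for the fidelity is also known as a formula for Calabi's diastasis $-\log p$ [12]. We do not treat the spectral, conditioning, or finite-shot results of Ref. [1].

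## II. From circuit coordinates to orbit gradients

One least-squares identity connects the pseudoinverse update to both the orbit and the parameter quotient.

Let $\Theta\subset\mathbb R^n$ be open. Let $\rho:\Theta\to\mathcal O$ be a smooth map into the orbit of a pure or mixed state under a connected Lie group of unitaries. In an eigenbasis of $\rho$, with eigenvalues $\lambda_j$, the quantum Fisher metric is

$$
g(\tau,\tau)=2\sum_{\lambda_j+\lambda_k>0}\frac{|\tau_{jk}|^2}{\lambda_j+\lambda_k}.
$$

An orbit tangent $\mathcal AX=-i[X,\rho]$ has entries $i(\lambda_j-\lambda_k)X_{jk}$. These vanish on the omitted pairs, so $g$ is positive definite on $\mathcal O$.

Restrict $\mathcal A$ to the Hermitian generators of the group that are trace-orthogonal to its kernel. It is then a bijection onto $T_\rho\mathcal O$. Define the QFIM $F$, the circuit-to-orbit differential $B$, and the intrinsic Fisher operator $M$ by

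$$
F=\rho^*g,\qquad B=\mathcal A^{-1}d\rho,\qquad \langle X,MY\rangle_{\rm tr}=g(\mathcal AX,\mathcal AY).
$$

Let a Lie group $\Gamma$, possibly trivial, act smoothly on $\Theta$ and preserve $\rho$. Write $\mathcal V$ for the tangent space to a $\Gamma$-orbit, and call $F$ *faithful* where $\ker F=\mathcal V$.

**Theorem II.1.**

(a) *At every point, $F=B^*MB$ and $\mathcal V\subseteq\ker B=\ker F$. Thus $F$ is faithful exactly where $\ker B=\mathcal V$.*

(b) *For a smooth objective $\mathcal L=\mathcal J\circ\rho$, the vector $d\rho(F^+\nabla\mathcal L)$ is the $g$-orthogonal projection of $\operatorname{grad}\mathcal J$ onto $\operatorname{im}d\rho$. It equals $\operatorname{grad}\mathcal J$ exactly when $\mathcal A^{-1}\operatorname{grad}\mathcal J\in\operatorname{im}B$.*

(c) *If $\pi:\Theta\to\Theta/\Gamma$ is a submersion onto a manifold, then $F=\pi^*\bar F$ for a smooth positive semidefinite tensor $\bar F$. If $F$ is also faithful everywhere, then $\bar F$ is Riemannian, and $F^+\nabla(\bar{\mathcal L}\circ\pi)$ is the minimum-norm, hence horizontal, lift of $\operatorname{grad}_{\bar F}\bar{\mathcal L}$ for every smooth $\bar{\mathcal L}$.*

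*Proof.* Substituting $d\rho=\mathcal AB$ into $F=\rho^*g$ gives $F=B^*MB$. Since $M$ is positive definite, $\ker F=\ker B=\ker d\rho\supseteq\mathcal V$. This proves (a).

For (b), expand

$$
\|d\rho(x)-\operatorname{grad}\mathcal J\|_g^2=x^{\mathsf T}Fx-2x^{\mathsf T}\nabla\mathcal L+\text{const}. \tag{1}
$$

The left side is minimized when $d\rho(x)$ is the stated projection. The right side is minimized when $Fx=\nabla\mathcal L$, and the shortest solution is $F^+\nabla\mathcal L$.

For (c), write $\rho=\bar\rho\circ\pi$, where $\bar\rho$ is smooth because $\pi$ is a surjective submersion. Put $\bar F=\bar\rho^*g$. Since $\ker d\pi=\mathcal V$, faithfulness makes $\bar F$ definite. Now apply (1) with $(\pi,\bar F,\bar{\mathcal L})$ in place of $(\rho,g,\mathcal J)$. As $d\pi$ is onto, the minimizers are exactly the lifts of the gradient. ∎

Wherever $B$ is surjective, the circuit therefore follows the gradient flow of $g$ on the orbit. We now solve that flow.

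## III. Integrable fidelity flow on cominuscule orbits

A cominuscule weight grades the Hilbert space so that the tangent space at the target lies in a single level. Orthogonality of the levels replaces the computation of the Fisher matrix.

### A. Levels and principal angles

Let $G$ be a compact connected simple group of unitaries acting irreducibly on a finite-dimensional Hilbert space, with unit highest-weight vector $|\Lambda\rangle$. The target is the ray $[\Lambda]$, its orbit is $\mathcal O$, and its stabilizer is $K$. Choose root vectors with $E_\alpha^\dagger=E_{-\alpha}$ and with $[E_\alpha,E_{-\alpha}]=H_\alpha$ the coroot. The Lie algebra of $G$ is spanned by the operators $iH_\alpha$ and $zE_{-\alpha}-\bar zE_\alpha$, $z\in\mathbb C$.

Write $p=|\langle\Lambda|\psi\rangle|^2$ and $\mathcal L=1-p$. We represent tangent vectors at a unit vector $\psi$ by kets $\xi\perp\psi$. Then

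$$
g(\xi,\xi')=4\operatorname{Re}\langle\xi|\xi'\rangle,\qquad
d\mathcal L(\xi)=-2\operatorname{Re}\bigl(\langle\psi|\Lambda\rangle\langle\Lambda|\xi\rangle\bigr). \tag{2}
$$

Raising operators annihilate $|\Lambda\rangle$, so the tangent space to $\mathcal O$ at $|\Lambda\rangle$ is

$$
T=\operatorname{span}_{\mathbb C}\{E_{-\alpha}|\Lambda\rangle:\alpha>0\}.
$$

The tangent space at $U|\Lambda\rangle$ is $UT$ for every $U\in G$.

The cominuscule hypothesis is that $\Lambda=\ell\omega_{\rm c}$ for an integer $\ell\ge1$, where $\omega_{\rm c}$ is the fundamental weight of a simple root $\alpha_{\rm c}$ whose coefficient in every root is $0$ or $\pm1$. These are the embedded irreducible compact Hermitian symmetric orbits of Ref. [1]. Call the coefficient of $\alpha_{\rm c}$ the *degree*, and let $\Delta_1$ be the set of roots of degree one.

For $\alpha>0$, the number $\|E_{-\alpha}|\Lambda\rangle\|^2=\Lambda(H_\alpha)$ is nonzero exactly when $\alpha\in\Delta_1$. Hence the Lie algebra $\mathfrak k$ of $K$ is the degree-zero part of that of $G$. Assign to a vector of weight $\mu$ the *level* $\deg(\Lambda-\mu)$. Then $T$ lies in level one. Distinct levels are orthogonal, because distinct weight spaces are.

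Fix any maximal set $\gamma_1,\dots,\gamma_r$ of pairwise orthogonal long roots in $\Delta_1$. If there is only one root length, all roots count as long. Put

$$
Y_a=E_{-\gamma_a}-E_{\gamma_a},\qquad U(\theta)=\exp\sum_{a=1}^r\theta_aY_a,\qquad \psi(\theta)=U(\theta)|\Lambda\rangle .
$$

**Lemma III.1.** *The $\mathfrak{sl}_2$ triples of the roots $\gamma_a$ commute with one another, and $\Lambda(H_{\gamma_a})=\ell$. Every ray of $\mathcal O$ has the form $[k\psi(\theta)]$ with $k\in K$ and $\theta\in[0,\pi/2]^r$. The number $r$ is the rank of $\mathcal O$.*

This classical lemma defines the principal angles $\theta_a$ and the principal defects $m_a=\sin^2\theta_a$. It is proved in Appendix A.

### B. The gradient and its flow

**Lemma III.2.** *For $\theta\in[0,\pi/2)^r$, the fidelity and the gradient at $\psi(\theta)$ are*

$$
p=\prod_a\cos^{2\ell}\theta_a,\qquad
\operatorname{grad}\mathcal L=\frac p2\sum_a\tan\theta_a\,\frac{\partial\psi}{\partial\theta_a}. \tag{3}
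$$

*Proof.* For $|x|<\pi/2$,

$$
\begin{pmatrix}\cos x&-\sin x\\ \sin x&\cos x\end{pmatrix}
=\begin{pmatrix}1&0\\ \tan x&1\end{pmatrix}
\begin{pmatrix}\cos x&0\\0&\sec x\end{pmatrix}
\begin{pmatrix}1&-\tan x\\0&1\end{pmatrix}.
$$

In the representation of $SL_2(\mathbb C)$ generated by the $a$th triple, this reads

$$
e^{xY_a}=e^{\tan x\,E_{-\gamma_a}}\,(\cos x)^{H_{\gamma_a}}\,e^{-\tan x\,E_{\gamma_a}}.
$$

Take $x=\pm\theta_a$, multiply over the commuting triples, and apply the product to $|\Lambda\rangle$. With $U=U(\theta)$, we obtain

$$
U^{\pm1}|\Lambda\rangle=c\,e^{\pm Z}|\Lambda\rangle,\qquad
c=\prod_a\cos^\ell\theta_a,\qquad Z=\sum_a\tan\theta_a\,E_{-\gamma_a}. \tag{4}
$$

The vector $Z^j|\Lambda\rangle$ lies in level $j$. The upper sign in (4) therefore gives $\langle\Lambda|\psi\rangle=c$, so $p=c^2$. The lower sign gives $\langle\Lambda|U\xi\rangle=-c\langle Z\Lambda|\xi\rangle$ for every $\xi\in T$. By (2),

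$$
d\mathcal L(U\xi)=2p\operatorname{Re}\langle Z\Lambda|\xi\rangle=g\Bigl(\frac p2\,UZ|\Lambda\rangle,\;U\xi\Bigr).
$$

The vectors $U\xi$ fill the tangent space, and $Z|\Lambda\rangle\in T$. Hence $\operatorname{grad}\mathcal L=\frac p2UZ|\Lambda\rangle$. This is (3), since $\partial\psi/\partial\theta_a=UY_a|\Lambda\rangle=UE_{-\gamma_a}|\Lambda\rangle$. ∎

**Theorem III.3.** *On the cominuscule orbit $\mathcal O$, consider the QNG flow $\dot\psi=-\eta\operatorname{grad}\mathcal L$ with $\eta>0$, started at $[k\psi(\theta^0)]$ with defects $m_a^0$. If some $\cos\theta_a^0=0$, then $p=0$ and the ray is stationary. Otherwise the trajectory for $t\ge0$ is $[k\psi(\theta(t))]$, where*

$$
m_a(t)=u(t)\,m_a^0,\qquad \dot u=-\eta\,u\prod_a(1-m_a^0u)^\ell,\qquad u(0)=1. \tag{5}
$$

*In particular, $\dot m_a=-\eta\,p\,m_a$, all ratios of nonzero defects are first integrals, and $\mathcal L=1-\prod_a(1-m_a^0u)^\ell$. There is a constant $C>0$ such that, as $t\to\infty$,*

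$$
u(t)=Ce^{-\eta t}(1+o(1)),\qquad
\mathcal L(t)=\ell\Bigl(\sum_am_a^0\Bigr)Ce^{-\eta t}+o(e^{-\eta t}). \tag{6}
$$

*Proof.* The group $K$ preserves $g$ and $\mathcal L$, so we may take $k=1$. The formula for $p$ in (3) extends to the closed cube by continuity. If some cosine vanishes, then $p=0$, and (2) gives $d\mathcal L=0$.

Otherwise let $u$ solve the scalar equation in (5). It decreases and cannot reach the equilibrium $0$, so it stays in $(0,1]$. Define $\theta(t)\in[0,\pi/2)^r$ by $\sin\theta_a=\sqrt u\,\sin\theta_a^0$. Then $\dot u=-\eta pu$, and differentiation gives

$$
\dot\theta_a=-\frac\eta2\,p\tan\theta_a .
$$

By (3), the curve $\psi(\theta(t))$ solves the flow equation. By uniqueness it is the trajectory.

Since $u\le1$, we have $p\ge p(0)>0$, so $u\le e^{-\eta p(0)t}$. Thus $1-p=\ell u\sum_am_a^0+O(u^2)$ is integrable in time, and

$$
e^{\eta t}u(t)=\exp\Bigl(\eta\int_0^t(1-p)\,ds\Bigr)
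$$

has a finite positive limit $C$. This gives (6). ∎

### C. Finite steps

The Lie-exponential retraction sends a tangent vector $\xi$ at $\psi$ to $e^Y\psi$. Here $Y$ is the Lie algebra element that induces $\xi$ and is trace-orthogonal to the stabilizer algebra of $[\psi]$.

**Corollary III.4.** *On the cominuscule orbit $\mathcal O$, a Lie-retracted QNG step from positive fidelity with $0<\eta\le4$ changes the angles to*

$$
\theta_a^+=\Bigl|\theta_a-\frac\eta2\,p\tan\theta_a\Bigr|. \tag{7}
$$

*The iterates converge to the target, without overshoot if $\eta\le2$, and cubically if $\eta=2$. For $\eta>4$, the target is locally repelling.*

*Proof.* Again take $k=1$. Each $Y_a$ is orthogonal to $\mathfrak k$ and commutes with $U$, so it is orthogonal to the stabilizer algebra $U\mathfrak kU^{-1}$. By (3), the generator of the step is $-\frac\eta2p\sum_a\tan\theta_aY_a$, which translates $\theta$. Conjugation by $e^{i\pi H_{\gamma_a}/2}\in K$ reverses the sign of $\theta_a$ alone. This gives (7).

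The rest follows the argument of Ref. [1]. For $\theta_a>0$,

$$
0<p\tan\theta_a\le\sin\theta_a\cos\theta_a<\theta_a .
$$

Every nonzero angle therefore decreases strictly when $\eta\le4$, and none changes sign when $\eta\le2$. The limit is a fixed point of the continuous map (7), so it is zero. Near the target, (7) applies for any fixed $\eta>0$ and expands as

$$
\theta_a^+=\theta_a\,\Bigl|1-\frac\eta2+\frac\eta2\Bigl(\ell\|\theta\|^2-\frac{\theta_a^2}3\Bigr)+O(\|\theta\|^4)\Bigr|.
$$

This proves the claims for $\eta=2$ and $\eta>4$. ∎

### D. General highest-weight orbits

Equation (2) and the description of $T$ do not use the cominuscule hypothesis. They already imply a contraction law without angles.

**Proposition III.5.** *Let $\Lambda$ be any highest weight, and let $X$ be a Hermitian generator of $G$ with $X|\Lambda\rangle=x|\Lambda\rangle$. Along the QNG fidelity flow on the orbit of $[\Lambda]$, the quantity $D_X=x-\langle\psi|X|\psi\rangle$ satisfies $\dot D_X=-\eta\,p\,D_X$.*

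*Proof.* Write $\psi=V|\Lambda\rangle$ with $V\in G$. The generator $V^{-1}XV$ maps $|\Lambda\rangle$ into $\mathbb C|\Lambda\rangle\oplus T$, so $\chi=(X-\langle X\rangle)\psi$ is tangent to the orbit. By (2),

$$
\frac{d}{dt}\langle X\rangle=2\operatorname{Re}\langle\dot\psi|\chi\rangle=\frac12\,g(\dot\psi,\chi)=-\frac\eta2\,d\mathcal L(\chi)=\eta\,p\,D_X.\qquad∎
$$

In the setting of Theorem III.3, the choice $X=kH_{\gamma_a}k^{-1}$ gives $D_X=\ell(1-\cos2\theta_a)=2\ell m_a$. Up to a change of time, the proposition is an instance of the familiar symplectic fact that an invariant Liouville field dilates the moment map. Here that field is proportional to the gradient of the Kähler potential $-\log p$.

## IV. Conclusion and outlook

On a cominuscule orbit, the fidelity gradient at positive fidelity is determined by the level-one component of the target, seen from the current state. The disentangling formula displays this component directly. The conserved ratios, the scalar equation, and the finite-step map all follow from it.

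On other highest-weight orbits, Proposition III.5 still conserves the ratios of the nonzero quantities $D_X$. We have not shown that these ratios determine the trajectory, and we leave explicit integration in that setting open.

## Appendix A: Proof of the principal-angle lemma

We use the following standard facts about the roots of a complex simple Lie algebra [13, §§8.4, 9.4, 10.4].

- There are at most two root lengths, and the long roots span the same space as all the roots.
- For nonproportional roots $\alpha,\beta$, the difference $\alpha-\beta$ is a root if $(\alpha,\beta)>0$, and the sum is a root if $(\alpha,\beta)<0$.
- If $\alpha+\beta$ is a root, then $[E_\alpha,E_\beta]$ is a nonzero multiple of $E_{\alpha+\beta}$.

### 1. The roots

If a root $\alpha$ is orthogonal to a long root $\gamma$, then $\gamma\pm\alpha$ are too long to be roots. The triples of $\alpha$ and $\gamma$ therefore commute. In particular, the triples of the $\gamma_a$ commute.

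Every short root $\beta\in\Delta_1$ is the midpoint of two long roots in $\Delta_1$. To see this, choose a long root $\delta$ with $(\delta,\beta)>0$. The integer $q=\delta(H_\beta)$ exceeds the positive integer $\beta(H_\delta)$, so $q\ge2$. Reflecting $-\delta$ in $\beta^\perp$ gives the long root $\delta'=q\beta-\delta$. Since $\deg\delta+\deg\delta'=q$, both degrees equal one and $q=2$.

A simple root is not the midpoint of two other positive roots, so $\alpha_{\rm c}$ is long. Therefore $\Lambda(H_{\gamma_a})=\ell|\alpha_{\rm c}|^2/|\gamma_a|^2=\ell$.

Roots in $\Delta_1$ have nonnegative inner products with each other, because no root has degree two. If a short $\beta\in\Delta_1$ were orthogonal to all the $\gamma_a$, then $\delta$ and $\delta'$ would be too. By maximality, no long root in $\Delta_1$ is orthogonal to all the $\gamma_a$. Hence

$$
\text{every }\beta\in\Delta_1\text{ satisfies }(\beta,\gamma_a)>0\text{ for some }a. \tag{A1}
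$$

### 2. The angles

Give $G$ the bi-invariant trace metric, whose geodesics are translates of one-parameter subgroups. A shortest geodesic from $K$ to a given $V\in G$ leaves $K$ orthogonally. Thus $V=ke^X$ with $k\in K$ and

$$
X=\sum_{\beta\in\Delta_1}\bigl(z_\beta E_{-\beta}-\bar z_\beta E_\beta\bigr)\in\mathfrak k^\perp .
$$

We may conjugate $X$ by any element of $K$ and keep the ray $[ke^X\Lambda]$ fixed by adjusting $k$. By compactness, choose a conjugate for which $(\operatorname{Re}z_{\gamma_1},\dots,\operatorname{Re}z_{\gamma_r})$ is lexicographically largest. Conjugation by $e^{i\phi H_{\gamma_a}}$ rotates the phase of $z_{\gamma_a}$ and fixes the other $z_{\gamma_b}$. So each $z_{\gamma_a}$ is real.

Let $\beta\in\Delta_1$ be different from all the $\gamma_a$. By (A1), there is a least $a$ with $(\beta,\gamma_a)>0$. Then $\alpha=\beta-\gamma_a$ is a root of degree zero, orthogonal to $\gamma_b$ for every $b<a$. For $w\in\mathbb C$, put $W=wE_\alpha-\bar wE_{-\alpha}\in\mathfrak k$.

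For $b<a$, the operator $W$ commutes with $E_{\gamma_b}$, so conjugation by $e^{tW}$ fixes $z_{\gamma_b}\propto\operatorname{Tr}(E_{\gamma_b}X)$. By maximality, $\operatorname{Re}z_{\gamma_a}$ is then stationary at $t=0$.

The derivative of $z_{\gamma_a}$ is the coefficient of $E_{-\gamma_a}$ in $[W,X]$. Only the components of $X$ of weights $-\beta$ and $\beta-2\gamma_a$ can contribute. The second weight is not a root, since

$$
|\beta-2\gamma_a|>2|\gamma_a|-|\beta|\ge|\gamma_a|.
$$

So the derivative is $Nwz_\beta$, where $[E_\alpha,E_{-\beta}]=NE_{-\gamma_a}$ and $N\ne0$. Its real part vanishes for every $w$, and therefore $z_\beta=0$.

We have shown that $X=\sum_a\theta_aY_a$ with real $\theta_a$. Since $e^{\pi Y_a}=e^{i\pi H_{\gamma_a}}\in K$, each angle can be reduced modulo $\pi$. Conjugation by $e^{i\pi H_{\gamma_a}/2}\in K$ reverses its sign. Hence we may take $\theta\in[0,\pi/2]^r$.

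### 3. The rank

The rank is the largest dimension $s$ of a commutative subspace of $\mathfrak k^\perp$. The $Y_a$ show that $s\ge r$. A generic element of an $s$-dimensional commutative subspace generates a one-parameter group whose closure has dimension at least $s$. By the preceding argument, that group is conjugate into the compact $r$-dimensional torus $\{U(\theta):\theta\in\mathbb R^r\}$. Thus $s=r$, which completes the proof of Lemma III.1. ∎

## References

[1] Z. Chen, *Quantum natural gradient on quotient spaces*, arXiv:2608.29350v1 (August 2026). Citations refer to this version; a later version has a different title.

[2] J. Stokes, J. Izaac, N. Killoran, and G. Carleo, *Quantum natural gradient*, Quantum **4**, 269 (2020).

[3] J. van Oostrum, J. Müller, and N. Ay, *Invariance properties of the natural gradient in overparametrised systems*, arXiv:2206.15273.

[4] L. Hackl, T. Guaita, T. Shi, J. Haegeman, E. Demler, and J. I. Cirac, *Geometry of variational methods: dynamics of closed quantum systems*, arXiv:2004.01015.

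[5] F. T. Arecchi, E. Courtens, R. Gilmore, and H. Thomas, *Atomic coherent states in quantum optics*, Phys. Rev. A **6**, 2211 (1972).

[6] A. Perelomov, *Generalized Coherent States and Their Applications* (Springer, 1986).

[7] D. J. Thouless, *Stability conditions and nuclear rotations in the Hartree–Fock theory*, Nucl. Phys. **21**, 225 (1960).

[8] N. Paul, H. Zhao, and D. D. Dai, *Learning the closest Slater determinant*, arXiv:2607.20623.

[9] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces* (Academic Press, 1978).

[10] C. C. Moore, *Compactifications of symmetric spaces II: the Cartan domains*, Amer. J. Math. **86**, 358 (1964).

[11] G. A. Hunt, *A theorem of Élie Cartan*, Proc. Amer. Math. Soc. **7**, 307 (1956).

[12] A. Loi and R. Mossa, *The diastatic exponential of a symmetric space*, arXiv:0904.1109.

[13] J. E. Humphreys, *Introduction to Lie Algebras and Representation Theory* (Springer, 1972).
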